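\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\ls}{\hat{\boldsymbol\beta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conind}{\xrightarrow{d}}
\newcommand{\coninp}{\xrightarrow{p}}

\begin{document}

\begin{center}
{\large\bf A COUNTING PROOF OF THE ORACLE PROPERTIES\\[2pt]
OF GENERALIZED DOUBLE PARETO SHRINKAGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

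\begin{quotation}
\small
\noindent{\it Abstract:}
We give a short proof of the oracle properties of the maximum a posteriori estimator under the generalized double Pareto prior of Armagan, Dunson, and Lee (2013). With denominators cleared, the stationarity equations add up to a count of the falsely selected predictors, and this count is bounded by the maximum of a concave quadratic. No preliminary rate of convergence, limit process, or comparison of submodels is needed. The original statement fails for the global mode when the scale hyper-parameter vanishes extremely fast, and we prove it for exactly those hyper-parameter sequences for which it is true. For the local mode reached by expectation-maximization from least squares, we prove it under the original conditions alone.

\vspace{9pt}
\noindent{\it Key words and phrases:}
Logarithmic penalty, maximum a posteriori estimation, non-convex regularization, oracle properties, variable selection.
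\end{quotation}

\section{Introduction}

Much of the theory that followed the LASSO (Tibshirani (1996)) asks when a penalized estimator behaves asymptotically like least squares on the true model. Such oracle properties are known for SCAD (Fan and Li (2001)), the adaptive LASSO (Zou (2006)), one-step estimators (Zou and Li (2008)), and bridge estimators (Huang, Horowitz, and Ma (2008)); Zhang and Zhang (2012) treat concave penalties in high dimensions. For a non-convex penalty, the customary argument first obtains a rate of convergence. The rate places the null coefficients where the penalty is steep, and a second argument then shows that they vanish.

Armagan, Dunson, and Lee (2013), hereafter ADL, studied the generalized double Pareto (GDP) prior, whose posterior mode is a least squares estimator with a logarithmic penalty. Their Theorem 1 asserts the oracle properties of this mode. Its proof uses epi-convergence in the manner of Knight and Fu (2000), and relies on the objective being convex. The objective is not convex under the conditions of the theorem, and the statement itself needs a mild restriction if the mode is taken to be global.

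The simplest valid argument we know of is contained in Ghosh, Gupta, and Ghosh (2026), who allow random, coordinate-specific scales. One takes their Theorem 6.1 with all scales equal and appends the last step in the proof of their Theorem 5.1. This route makes three comparisons of objective values. The first gives consistency. The second, with a local Lipschitz bound on the logarithm, gives the root-$n$ rate. The third deletes a coordinate and combines the rate with a lower bound on the logarithm to exclude null predictors. The stationarity equations then give normality. The restriction on the scale, (A4) below, appears in their Theorem 6.1, and their Proposition 6.3 shows that signals are lost when the quantity in (A4) diverges.

We keep the first comparison and dispense with the other two. Under the logarithmic penalty, each selected predictor contributes the same amount to the stationarity equations once denominators are cleared, whatever the size of its coefficient. False selections can therefore be counted without first being shown to be small. Pairing first-order conditions with the estimation error is a familiar way to bound that error (Loh and Wainwright (2015)), and van de Geer, B\"uhlmann, and Zhou (2011) use first-order conditions to bound false selections in terms of the prediction error. Here the pairing itself produces the count.

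Our contributions are (i) this counting proof, which applies to every consistent stationary point, (ii) a proof that (A4) is exactly the restriction needed for the global mode, and (iii) the oracle properties of the expectation-maximization (EM) limit under the conditions of ADL with nothing added. Results of the third kind for other penalties or algorithms are in Xiong, Dai, and Qian (2011), Fan, Xue, and Zou (2014), and Dai, Chen, and Li (2020).

\section{Generalized Double Pareto Penalty}

Let $\by$ be a vector of $n$ responses and $\bX$ an $n\times p$ design matrix. Give the coefficients independent GDP priors with densities proportional to $\{1+|\beta_j|/(\sigma\eta_n)\}^{-(\alpha_n+1)}$, where $\alpha_n,\eta_n>0$. Under a normal likelihood with fixed variance $\sigma^2$, the posterior modes are the local minimizers of
\begin{equation}
Q_n(\bbeta)=\|\by-\bX\bbeta\|^2+a_n\sum_{j=1}^p\log\left(1+\frac{|\beta_j|}{h_n}\right),
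\label{Q}
\end{equation}
where $a_n=2\sigma^2(\alpha_n+1)$ and $h_n=\sigma\eta_n$. These are the $\alpha_n'$ and $\eta_n'$ of ADL, whose objective differs from (\ref{Q}) by a constant. A global minimizer exists because $Q_n$ is continuous and coercive; it is the GDP(MAP) estimator.

Call $\bb$ \emph{stationary} if $\partial Q_n/\partial\beta_j$ vanishes at $\bb$ for each $j$ with $b_j\neq0$. Every local minimizer is stationary. Writing $\br=\bX'(\by-\bX\bb)/\sqrt n$, the condition reads $2\sqrt n\,r_j=a_n\sgn(b_j)/(|b_j|+h_n)$. Clearing the denominator gives
\begin{equation}
\sqrt n\,r_j\{b_j+h_n\sgn(b_j)\}=\frac{a_n}{2}\,1(b_j\neq0),\qquad j=1,\dots,p,
\label{id}
\end{equation}
where $\sgn(0)=0$, so both sides are zero when $b_j=0$. The indicator on the right is what allows us to count.

\section{Oracle Properties}

The dimension $p$ and the true coefficient vector $\bbeta^*$ are fixed, and the rows of $\bX$ are the first $n$ terms of a deterministic sequence $\bx_1',\bx_2',\dots$. The conditions of Theorem 1 of ADL are as follows.
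\begin{enumerate}
\item[(A1)] $\by=\bX\bbeta^*+\boldsymbol\epsilon$, with i.i.d.\ errors of mean zero and variance $\sigma^2\in(0,\infty)$.
\item[(A2)] $\bC_n=\bX'\bX/n$ has a positive definite limit $\bC$.
\item[(A3)] $a_n\to\infty$, $a_n/\sqrt n\to0$, and $\sqrt n\,h_n\to c<\infty$.
\end{enumerate}
We take $n$ large enough that the least eigenvalue $\kappa_n$ of $\bC_n$ is bounded away from zero. Since $\sum_{i\le n}\|\bx_i\|^2/n$ converges, $\max_{i\le n}\|\bx_i\|^2/n\to0$, and the Lindeberg--Feller theorem gives
\begin{equation}
\bW_n=\bX'\boldsymbol\epsilon/\sqrt n\conind \mathrm N(\mathbf 0,\sigma^2\bC).
\label{clt}
\end{equation}
In particular, the least squares estimator $\ls$ has $\sqrt n(\ls-\bbeta^*)=\bC_n^{-1}\bW_n=O_p(1)$.

Let $\A=\{j:\beta_j^*\neq0\}$, and let a subscript $\A$ denote the corresponding subvector or principal submatrix. An estimator $\bb_n$ is \emph{consistent} if $\bb_n\coninp\bbeta^*$. It has the \emph{oracle properties} if
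\begin{enumerate}
\item $\mathbb P(\{j:b_{nj}\neq0\}=\A)\to1$;
\item $\sqrt n(\bb_{n\A}-\bbeta^*_\A)\conind\mathrm N(\mathbf 0,\sigma^2\bC_\A^{-1})$.
\end{enumerate}
Together these imply consistency. Where minimizers are not unique, our statements apply to every measurable choice.

\subsection{Maximum a Posteriori Estimation}

For the global mode we use the condition
\begin{enumerate}
\item[(A4)] $a_n\log(1/h_n)/n\to0$.
\end{enumerate}
It follows from (A3) whenever $c>0$, and also when $c=0$ and $\log(1/h_n)=O(\sqrt n)$.

\begin{thm}
Suppose that (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] Every consistent sequence of stationary points of $Q_n$ has the oracle properties.
\item[(b)] Under (A4), the GDP(MAP) estimator is consistent, and so has the oracle properties.
\end{enumerate}
\end{thm}

\noindent{\bf Remark 1.} As $\beta_j\downarrow0$, $n^{-1}\partial^2Q_n/\partial\beta_j^2$ tends to $2(\bC_n)_{jj}-a_n/(nh_n^2)$, which diverges to $-\infty$ under (A3). Thus $Q_n$ is non-convex for all large $n$.

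\subsection{Conditions on the Hyper-parameters}

No proof can remove (A4) from Theorem 1(b).

\begin{prop}
Suppose that (A1)--(A3) hold, and let $L=\limsup a_n\log(1/h_n)/n$. If $0<\bbeta^{*\prime}\bC\bbeta^*<L$, the GDP(MAP) estimator is not consistent. Hence it has the oracle properties for every $\bbeta^*$ if and only if (A4) holds.
\end{prop}

\begin{proof}
Let $\bb_n$ be a consistent global minimizer and take $j\in\A$. From $Q_n(\bb_n)\le Q_n(\mathbf 0)$,
\[
\frac{a_n}{n}\log\frac{|b_{nj}|}{h_n}\le\frac{\|\by\|^2-\|\by-\bX\ls\|^2}{n}=\ls'\bC_n\ls\coninp\bbeta^{*\prime}\bC\bbeta^*.
\]
As $(a_n/n)\log|b_{nj}|\coninp0$, this forces $L\le\bbeta^{*\prime}\bC\bbeta^*$. Since $h_n\to0$, (A4) is equivalent to $L=0$, and the last claim follows with Theorem 1(b).
\end{proof}

For example, $a_n\sim n^{1/4}$ and $h_n=e^{-n}$ satisfy (A3) and give $L=\infty$. For these sequences Theorem 1 of ADL, read as a statement about the global mode, fails at every $\bbeta^*\neq\mathbf 0$.

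Remark 3 of ADL asserts that (A3) can be relaxed in a way that admits bounded $a_n$ or unbounded $\sqrt n\,h_n$. For completeness we show that this too is correct under (A4).

\begin{prop}
Theorem 1(b) remains true if (A3) is replaced by $a_n/(\sqrt n\,h_n)\to\infty$ and $a_n/\sqrt n\to0$.
\end{prop}

\subsection{Expectation-Maximization and the One-step Estimator}

With $\sigma$ fixed, the EM algorithm that ADL derive from the Laplace mixture representation iterates the map
\begin{equation}
T(\bb)=\arg\min_{\bbeta}S_{\bb}(\bbeta),\qquad
S_{\bb}(\bbeta)=\|\by-\bX\bbeta\|^2+a_n\sum_{j=1}^p\frac{|\beta_j|}{|b_j|+h_n};
\label{em}
\end{equation}
see also Cand\`es, Wakin, and Boyd (2008) and Zou and Li (2008). If the mode is understood to be the one this algorithm finds from least squares, then (A4) is not needed.

\begin{thm}
Suppose that (A1)--(A3) hold. With probability tending to one, the iterates $T^k(\ls)$ converge as $k\to\infty$ to a local minimizer of $Q_n$. This limit has the oracle properties, and so does the one-step estimator $T(\ls)$.
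\end{thm}

The assertion about $T(\ls)$ is Theorem 2 of ADL. The remaining proofs are given in Section 5.

\section{Discussion}

The slope of the logarithmic penalty is large only near zero. An argument that excludes a predictor because the slope is large must therefore begin by locating its coefficient. The product of the slope and $|b_j|+h_n$ is constant, however, and working with this product removes the need to do so. Selection and normality then both follow from (\ref{id}). Global optimality is used once, for consistency, and Theorem 1(a) shows that this is the only point at which the oracle properties can fail.

The exact identity is particular to the logarithm, and we have considered only fixed $p$. As with other oracle results, the limits are pointwise in $\bbeta^*$ and carry no guarantee on maximal risk (Leeb and P\"otscher (2008)).

\section{Technical Details}

For an estimator $\bb=\bb_n$, put $\bu=\sqrt n(\bb-\bbeta^*)$, so that $\br=\bW_n-\bC_n\bu$. Let $F$ be the number of $j\notin\A$ with $b_j\neq0$.

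\begin{proof}[Proof of Theorem 1]
(a) For $j\in\A$, the factor in braces in (\ref{id}) tends in probability to $\beta_j^*\neq0$. Since $a_n/\sqrt n\to0$, we get $\br_\A\coninp\mathbf 0$. For $j\notin\A$ we have $\sqrt n\,b_j=u_j$. Summing (\ref{id}) over these $j$ gives, with $K_n=\sqrt n\,h_n$,
\begin{equation}
\frac{a_n}{2}F\le\br'\bu-\br_\A'\bu_\A+K_n\|\br\|_1.
\label{count}
\end{equation}
Now $\br'\bu=\bW_n'\bu-\bu'\bC_n\bu$, and the other terms grow at most linearly in $\bu$. Thus, whatever the value of $\bu$,
\begin{equation}
\frac{a_n}{2}F\le M_n(1+\|\bu\|)-\kappa_n\|\bu\|^2\le M_n+\frac{M_n^2}{4\kappa_n},
\label{quad}
\end{equation}
where $M_n=\|\bW_n\|+\|\br_\A\|+K_n\sqrt p\,(\|\bW_n\|+\|\bC_n\|)=O_p(1)$. As $a_n\to\infty$ and $F$ is a nonnegative integer, $\mathbb P(F=0)\to1$. On this event $\br_\A=\bW_{n\A}-\bC_{n\A}\bu_\A$, that is,
\begin{equation}
\bu_\A=\bC_{n\A}^{-1}(\bW_{n\A}-\br_\A).
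\label{normal}
\end{equation}
By (\ref{clt}), $\bu_\A\conind\mathrm N(\mathbf 0,\sigma^2\bC_\A^{-1})$. In particular, every $j\in\A$ is selected with probability tending to one.

(b) We have $\|\by-\bX\bb\|^2=\|\by-\bX\ls\|^2+\|\bX(\bb-\ls)\|^2$, and the penalty is nonnegative. Hence $Q_n(\bb)\le Q_n(\ls)$ gives
\[
\kappa_n\|\bb-\ls\|^2\le\frac{a_n}{n}\sum_{j=1}^p\log\frac{h_n+|\hat\beta_j|}{h_n}
\le\frac{pa_n}{n}\left\{\log\frac1{h_n}+O_p(1)\right\}\coninp0.
\]
So $\bb$ is consistent, and (a) applies.
\end{proof}

This completes the proof of the main theorem. What follows concerns only the supplementary results.

\begin{proof}[Proof of Proposition 2]
The new conditions imply $h_n\to0$, so consistency and $\br_\A\coninp\mathbf 0$ follow as above. Stationarity gives $r_ju_j\ge0$ for $j\notin\A$. Therefore
\[
0\le\br'\bu-\br_\A'\bu_\A\le(\|\bW_n\|+\|\br_\A\|)\|\bu\|-\kappa_n\|\bu\|^2,
\]
and $\bu$ and $\br$ are $O_p(1)$. Because $a_n$ may now be bounded, we borrow the deletion step of Ghosh, Gupta, and Ghosh (2026). Let $f_n(t)=a_n\log\{1+t/(\sqrt n\,h_n)\}$. This function is concave and increasing with $f_n(0)=0$, so $f_n(t)\ge f_n(1)t/(1+t)$. Setting $b_j$ to zero cannot lower $Q_n$, so for $j\notin\A$ we have $f_n(|u_j|)\le2r_ju_j+(\bC_n)_{jj}u_j^2$. If $u_j\neq0$, it follows that
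\[
f_n(1)\le(1+|u_j|)\{2|r_j|+(\bC_n)_{jj}|u_j|\}=O_p(1).
\]
But $a_n\ge2\sigma^2$ and Bernoulli's inequality give $f_n(1)\ge2\sigma^2\log\{1+a_n/(2\sigma^2\sqrt n\,h_n)\}\to\infty$. Hence $\mathbb P(F=0)\to1$, and (\ref{normal}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem 2]
First let $\bb=T(\ls)$. The optimality conditions for (\ref{em}) are
\[
2\sqrt n\,(|\hat\beta_j|+h_n)r_j=a_nt_j,
\]
where $|t_j|\le1$, and $t_j=\sgn(b_j)$ if $b_j\neq0$. They give $\br_\A\coninp\mathbf 0$. For $j\notin\A$ they give $r_ju_j\ge0$ and $(a_n/2)1(b_j\neq0)\le K_n|r_j|$, now with $K_n=\sqrt n(\|\ls-\bbeta^*\|+h_n)=O_p(1)$. So (\ref{count}) holds, and the rest of the proof of Theorem 1(a) applies unchanged.

For the limit, fix $\delta>0$ with $|\beta_j^*|\ge2\delta$ for all $j\in\A$, and let $B$ be the closed ball of radius $\delta$ about $\bbeta^*$. If $\bb\in B$ and $\bv=\sqrt n\{T(\bb)-\bbeta^*\}$, then $S_{\bb}(T(\bb))\le S_{\bb}(\bbeta^*)$ gives $\bv'\bC_n\bv-2\bW_n'\bv\le a_n\|\bv\|_1/(\delta\sqrt n)$. Consequently
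\[
\|\bv\|\le R_n=\kappa_n^{-1}\left(2\|\bW_n\|+\frac{a_n\sqrt p}{\delta\sqrt n}\right)=O_p(1).
\]
With probability tending to one, then, $\ls\in B$ and $T$ maps $B$ into its interior.

Every stationary point in $B$ has $|r_j|\le a_n/(2\delta\sqrt n)$ for $j\in\A$, so the bound (\ref{quad}) is uniform over these points. With probability tending to one they all lie in $B_0=\{\bbeta\in B:\bbeta_{\A^c}=\mathbf 0\}$. On $B_0$ the Hessian of $Q_n$ in $\bbeta_\A$ has eigenvalues at least $2n\kappa_n-a_n/\delta^2$, which is positive for large $n$. Then $B$ contains at most one stationary point. We work on the intersection of these events.

By concavity of the logarithm and optimality of $T(\bb)$ in the convex problem (\ref{em}),
\begin{equation}
Q_n(\bb)-Q_n(T(\bb))\ge S_{\bb}(\bb)-S_{\bb}(T(\bb))\ge\|\bX\{\bb-T(\bb)\}\|^2.
\label{descent}
\end{equation}
The iterates stay in $B$ and, since $Q_n\ge0$, their increments tend to zero. The map $T$ is continuous on $B$, because $S_{\bb}(\bbeta)$ is jointly continuous and its unique minimizer lies in the compact set $B$. Every limit point of the iterates is therefore fixed by $T$. Differentiating (\ref{em}) in the nonzero coordinates shows that fixed points are stationary. Hence the iterates converge to the only stationary point in $B$.

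By (\ref{descent}), a minimizer of $Q_n$ over $B$ is also fixed by $T$, so it is this same point. Being interior to $B$, it is a local minimizer of $Q_n$. It lies within $R_n/\sqrt n$ of $\bbeta^*$, and Theorem 1(a) gives the oracle properties.
\end{proof}

\section*{References}
\begin{description}
\item Armagan, A., Dunson, D. B., and Lee, J. (2013). Generalized double Pareto shrinkage. {\it Statistica Sinica} {\bf 23}, 119--143. arXiv:1104.0861.

\item Cand\`es, E. J., Wakin, M. B., and Boyd, S. P. (2008). Enhancing sparsity by reweighted $\ell_1$ minimization. {\it Journal of Fourier Analysis and Applications} {\bf 14}, 877--905.

\item Dai, L., Chen, K., and Li, G. (2020). The broken adaptive ridge procedure and its applications. {\it Statistica Sinica} {\bf 30}, 1069--1094.

\item Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. {\it Journal of the American Statistical Association} {\bf 96}, 1348--1360.

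\item Fan, J., Xue, L., and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. {\it The Annals of Statistics} {\bf 42}, 819--849.

\item Ghosh, S., Gupta, S., and Ghosh, S. (2026). L-PASSO: Adaptive log-penalized variable selector, with sparse selection and robustness to the pilot estimator. arXiv:2610.38092.

\item Huang, J., Horowitz, J. L., and Ma, S. (2008). Asymptotic properties of bridge estimators in sparse high-dimensional regression models. {\it The Annals of Statistics} {\bf 36}, 587--613.

\item Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators. {\it The Annals of Statistics} {\bf 28}, 1356--1378.

\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. {\it Journal of Econometrics} {\bf 142}, 201--211.

\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. {\it Journal of Machine Learning Research} {\bf 16}, 559--616.

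\item Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. {\it Journal of the Royal Statistical Society, Series B} {\bf 58}, 267--288.

\item van de Geer, S., B\"uhlmann, P., and Zhou, S. (2011). The adaptive and the thresholded Lasso for potentially misspecified models (and a lower bound for the Lasso). {\it Electronic Journal of Statistics} {\bf 5}, 688--749.

\item Xiong, S., Dai, B., and Qian, P. Z. G. (2011). OEM for least squares problems. arXiv:1108.0185.

\item Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. {\it Statistical Science} {\bf 27}, 576--593.

\item Zou, H. (2006). The adaptive lasso and its oracle properties. {\it Journal of the American Statistical Association} {\bf 101}, 1418--1429.

\item Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. {\it The Annals of Statistics} {\bf 36}, 1509--1533.
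\end{description}

\end{document}
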